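\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\def\E{\mathrm{E}}
\def\Pr{\mathrm{P}}
\def\var{\mathrm{var}}
\def\cov{\mathrm{cov}}
\def\ii{\mathrm{i}}
\def\mR{\mathbb{R}}
\def\I{\mathbf{I}}
\def\P{\mathbf{P}}
\def\O{\mathbf{O}}
\def\X{\mathbf{X}}
\def\Y{\bm{Y}}
\def\U{\bm{U}}
\def\V{\bm{V}}
\def\e{\bm{e}}
\def\g{\bm{g}}
\def\bu{\bm{u}}
\def\eps{\bm{\varepsilon}}
\def\bms{\bm{\Sigma}}

\title{A Short Proof of Asymptotic Independence for $L$-Statistic Tests\\
of High Dimensional Regression Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the main theorem of \citet{zhao2026}: in a high-dimensional linear model, the largest squared scores are asymptotically independent of the sum of the top $\gamma$-fraction of them, with Poisson-type and normal limits. The proof splits a vanishing amount of white noise off the Gaussian scores and conditions on the rest. The conditioning fixes the sum up to a negligible error, while the exceedances become independent and keep their Poisson limit. A two-sided inequality deals with ranking and studentization together. No blocking or inclusion--exclusion is involved, and the mixing assumption of the original theorem is not needed. The two marginal limit theorems are proved along the way, including the case of local alternatives.
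\end{abstract}

\section{Introduction}

Many studies ask whether a large block of predictors has any effect on a response once a few nuisance covariates are accounted for. The sum of the squared marginal scores detects many weak effects, and their maximum detects a few strong ones. The sum $L_k$ of the $k$ largest squared scores lies between the two. \citet{zhao2026} combine several values of $k$ to cope with unknown sparsity. Their main result, Theorem~3 of that paper, is a joint null limit in which the top order statistics are independent of $L_k$ for $k$ proportional to the dimension.

The difficulty is that the scores are dependent and that both statistics are built from the same scores. \citet{zhao2026} pass to a Gaussian vector and then invoke Theorems~1, 3 and~4 of \citet{ma2024}. Those results assume exponential strong mixing, and their normal limit rests on a Bahadur-type expansion and Bernstein's blocks. Mixing is also assumed in the change-point extension of \citet{yan2026} and in the classical sum--maximum theorem of \citet{hsing1995}. For the sum of all squares of a Gaussian vector, \citet{feng2024} avoid mixing by using inclusion--exclusion. \citet{shi2026} has recently put that method into a streamlined general form. It still requires, for every $d$, control of $d$ simultaneous exceedances, and for each $d$-set of coordinates a proxy for the sum that is independent of those exceedances.

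In this paper we replace these constructions by one conditioning. Write the Gaussian scores as
\[
\U=\sqrt{1-a}\,\V+\sqrt a\,\bm\xi ,
\]
where $\bm\xi$ is white noise independent of $\V$. We let $a\to0$ with $a\log m\to\infty$, where $m$ is the dimension. Because $a\to0$, the sum is essentially a function of $\V$. Given $\V$, the exceedances are independent events. Because $a\log m\to\infty$, their conditional probabilities are small and have an almost deterministic total. The Poisson limit and the independence therefore follow together from the law of rare events. The only joint tail probability we estimate is bivariate, and one variance inequality controls all the remainder sums.

Several ingredients are borrowed. The principle that noise-sensitive and noise-stable quantities decouple is due to \citet{bks1999}; see \citet{chatterjee2014} for the sensitivity of Gaussian maxima. Splitting white noise off a nondegenerate covariance is a familiar device in Gaussian approximation \citep{cck2023,song2026}. The closest precedent for our Poisson step is the work of \citet{sly2008}, extended by \citet{bai2025}, where hypercontractivity controls conditional exceedance probabilities of stationary Gaussian sequences. The scalar case of the variance inequality is in \citet{guo2022}. The normal limit is of the type found by \citet{breuer1983}, and we prove it by the second-order Poincar\'e argument of \citet{chatterjee2009} and \citet{npr2009}. Our upper bound for $L_k$ comes from the variational formula for expected shortfall \citep{ru2000}. The contribution here is the use of a single vanishing perturbation to obtain the joint limit, together with a sandwich for $L_k$ that requires only one-sided bias bounds.

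Section~2 describes the statistics and states the three limit theorems, numbered as in \citet{zhao2026}. Section~3 contains closing remarks, and the Appendix gives the proofs. The test itself is unchanged, so we report no simulations.

\section{Test Procedures}

We observe $n$ responses from the model
\[
\Y=\X_a\bm\beta_a+\X_b\bm\beta_b+\eps ,
\]
where $(\X_a,\X_b)$ has i.i.d.\ centered rows in $\mR^p$. The nuisance design $\X_a$ is $n\times q$ of rank $q<n$, and $\X_b$ is $n\times m$ with $m=p-q$. The errors are independent of each other and of the design, with mean $0$ and variance $\sigma^2>0$. The null hypothesis is $H_0:\bm\beta_b=\bm0$.

Put $r=n-q$ and $\P=\I_n-\X_a(\X_a^\top\X_a)^{-1}\X_a^\top$. Let $\tilde\X_{\cdot j}$ be the $j$th column of $\P\X_b$, and let $\hat\sigma^2=\|\P\Y\|^2/r$. The scores, their squares and the $L$-statistics are
\[
Z_j=\frac{\tilde\X_{\cdot j}^\top\P\Y}{\hat\sigma\|\tilde\X_{\cdot j}\|},\qquad
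W_j=Z_j^2,\qquad L_k=\sum_{j=1}^kW_{(j)},
\]
where $W_{(1)}\ge\cdots\ge W_{(m)}$. All limits are taken as $\min(n,p)\to\infty$.

\subsection{Fixed parameter $k$}

Let $\X^*=\X_b-\X_a\mathbf B^\top$, where $\mathbf B$ is the population coefficient matrix in the regression of the tested covariates on the nuisance covariates. We work under the following conditions.
\begin{itemize}
\item[(A1)] $\X^*$ is independent of $(\X_a,\eps)$ and has i.i.d.\ $N(\bm0,\bms)$ rows, where $\bms=\bms_{b|a}$ has unit diagonal.
\item[(A2)] The eigenvalues of $\bms$ lie in $[\tau^{-1},\tau]$ for a constant $\tau>1$.
\item[(A3)] $p=o(n^3)$, $q=o(p)$ and $q\le n^\delta$ for some $\delta\in(0,1)$, and the errors have bounded absolute moments of order $14/(1-\delta)$.
\end{itemize}
These are the conditions of \citet{zhao2026} without their mixing condition (A4) and their entrywise bound on $\bms$. The independence in (A1) is part of that assumption as they use it in the first lines of their proof. We read their moment condition, which is written for $\varepsilon_1$, as applying to every error. Under $H_0$ it serves only to ensure that $\hat\sigma>0$, so that the scores are defined, with probability tending to one.

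Set $b_m=2\log m-\log\log m$, $\lambda(x)=\pi^{-1/2}e^{-x/2}$ and $\Lambda(x)=e^{-\lambda(x)}$. For $x_1\ge\cdots\ge x_k$ define
\[
F_s(x)=\Lambda(x)\sum_{i=0}^{s-1}\frac{\lambda(x)^i}{i!},\qquad
G_k(x_1,\ldots,x_k)=\Lambda(x_k)\sum_{\substack{k_2+\cdots+k_j\le j-1\\ j=2,\ldots,k}}\ \prod_{i=2}^k\frac{\{\lambda(x_i)-\lambda(x_{i-1})\}^{k_i}}{k_i!},
\]
where $k_2,\ldots,k_k$ range over nonnegative integers.

\begin{theorem}\label{th1}
Assume (A1)--(A3) and $H_0$.
\begin{itemize}
\item[(i)] For fixed $s\ge1$ and $x\in\mR$, \ $\Pr(W_{(s)}-b_m\le x)\to F_s(x)$.
\item[(ii)] For fixed $k\ge2$ and $x_1\ge\cdots\ge x_k$, \ $\Pr(W_{(j)}-b_m\le x_j,\ 1\le j\le k)\to G_k(x_1,\ldots,x_k)$.
\end{itemize}
\end{theorem}

\subsection{Diverging parameter $k=\lceil\gamma m\rceil$}

For $\gamma\in(0,1)$, define $v_\gamma$ by $\Pr(\chi_1^2>v_\gamma)=\gamma$, and let $f_\gamma(u)=(u^2-v_\gamma)_+$. With $\U\sim N(\bm0,\bms)$, put
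\[
S(h)=\frac1{\sqrt m}\sum_{j=1}^m\{h(U_j)-\E h(U_j)\}.
\]
The centering, the covariances and the standardized statistic are
\[
\mu_\gamma=m\{\E f_\gamma(U_1)+\gamma v_\gamma\},\qquad
\sigma_{\gamma\gamma'}=\cov\{S(f_\gamma),S(f_{\gamma'})\},\qquad
T_\gamma=\frac{L_{\lceil\gamma m\rceil}-\mu_\gamma}{\sqrt{m\sigma_{\gamma\gamma}}}.
\]
Let $\bm\beta^*=\bms\bm\beta_b$, with ordered squared coordinates $\beta^{*2}_{(1)}\ge\cdots\ge\beta^{*2}_{(m)}$.

\begin{theorem}\label{th2}
Assume (A1)--(A3), $p=o(n^2)$ and $n\|\bm\beta^*\|^2=o(1)$. Fix $\gamma_1,\ldots,\gamma_s\in(0,1)$. Then each $\sigma_{\gamma_l\gamma_l}$ is bounded away from $0$ and $\infty$, and
\[
\left(\frac{L_{\lceil\gamma_lm\rceil}-\mu_{\gamma_l}-n\sum_{i=1}^{\lceil\gamma_lm\rceil}\beta^{*2}_{(i)}}{\sqrt{m\sigma_{\gamma_l\gamma_l}}}\right)_{1\le l\le s}
\xrightarrow{d}N_s(\bm0,\bm\Xi),\qquad
\Xi_{tl}=\lim\frac{\sigma_{\gamma_t\gamma_l}}{\sqrt{\sigma_{\gamma_t\gamma_t}\sigma_{\gamma_l\gamma_l}}},
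\]
along every subsequence on which these limits exist.
\end{theorem}

Subsequences are mentioned only because the correlations depend on $m$; for $s=1$ the whole sequence converges. The signal condition is weaker, by a factor $\log p$, than that of \citet{zhao2026}.

\subsection{Adaptive procedure}

The adaptive test merges $p$-values from the two regimes. It is based on the following joint limit, which is the main theorem.

\begin{theorem}\label{th3}
Assume (A1)--(A3), $p=o(n^2)$ and $H_0$. Fix $\gamma\in(0,1)$ and $y\in\mR$.
\begin{itemize}
\item[(i)] For fixed $s\ge1$ and $x\in\mR$,
\[
\Pr(W_{(s)}-b_m\le x,\ T_\gamma\le y)\to F_s(x)\,\Phi(y).
\]
\item[(ii)] For fixed $k\ge2$ and $x_1\ge\cdots\ge x_k$,
\[
\Pr(W_{(j)}-b_m\le x_j,\ 1\le j\le k;\ T_\gamma\le y)\to G_k(x_1,\ldots,x_k)\,\Phi(y).
\]
\end{itemize}
\end{theorem}

\section{Conclusion}

The independence in Theorem~\ref{th3} has a simple cause: resampling a vanishing share of the noise redraws the extremes and leaves the bulk in place. The argument uses the dependence among the covariates only through the spectrum of $\bms$, so the covariates need not have any natural order. It does rely on a Gaussian design, and so it does not replace the non-Gaussian mean-testing theory of \citet{ma2024}. The wild bootstrap, and Cauchy combination over a growing number of values of $k$, lie outside the three theorems and are not treated here.

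\section{Appendix}

\subsection{Preliminaries}

\begin{lemma}\label{lem}
Let $\g_1,\ldots,\g_m$ be the columns of a $d\times m$ matrix with independent rows $N(\bm0,\mathbf R_l)$, $l=1,\ldots,d$. Suppose that each $\mathbf R_l$ has unit diagonal and eigenvalues in $[c_1,c_2]$. Then, for every $h:\mR^d\to\mR$ with $\E h(\g_1)^2<\infty$,
\[
c_1m\,\var\{h(\g_1)\}\le\var\Big\{\sum_{j=1}^mh(\g_j)\Big\}\le c_2m\,\var\{h(\g_1)\}.
\]
\end{lemma}

\begin{proof}
Expand $h-\E h(\g_1)=\sum_{\alpha\ne0}h_\alpha H_\alpha$ in the orthonormal Hermite basis on $\mR^d$. The classical orthogonality relation, applied in each row, gives
\[
\E\{H_\alpha(\g_i)H_{\alpha'}(\g_j)\}=\mathbf 1(\alpha=\alpha')\prod_{l=1}^d\mathbf R_l(i,j)^{\alpha_l}.
\]
For $\alpha\ne0$, choose $l$ with $\alpha_l\ge1$ and write the product as $\mathbf R_l(i,j)\mathbf Q(i,j)$. The matrix $\mathbf Q$ has unit diagonal and is positive semidefinite by the Schur product theorem. Hence the sum over $i,j$ equals $\mathrm{tr}(\mathbf R_l\mathbf Q)\in[c_1m,c_2m]$. Multiply by $h_\alpha^2$ and sum over $\alpha$.
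\end{proof}

By (A3), $m\to\infty$ and $r/n\to1$. Chebyshev's inequality for $\|\eps\|^2$ and the identity $\E\|(\I_n-\P)\eps\|^2=q\sigma^2$ give
\begin{equation}\label{eq:noise}
\|\P\eps\|^2/n\xrightarrow{p}\sigma^2 .
\end{equation}
Let $\bu_j$ be the $j$th column of $\X^*$ and let $\e=\P\Y/\|\P\Y\|$. Whenever a residual vector vanishes, we take its direction to be a unit vector in the range of $\P$, chosen as a function of $\X_a$. Since $\P\X_b=\P\X^*$,
\begin{equation}\label{eq:score}
Z_j=\sqrt r\,\e^\top\P\bu_j/\|\P\bu_j\|.
\end{equation}

Assume $H_0$, so that $\e$ is a function of $(\X_a,\eps)$. Given $(\X_a,\eps)$, take an orthonormal basis of the range of $\P$ with first vector $\e$, and let $\g_j\in\mR^r$ be the coordinates of $\P\bu_j$ in this basis. By (A1), the matrix $(\g_1,\ldots,\g_m)$ has i.i.d.\ $N(\bm0,\bms)$ rows. Calling its first row $\U$, we obtain the representation used by \citet{feng2024} and \citet{zhao2026}:
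\[
W_j=U_j^2/A_j,\qquad A_j=\|\g_j\|^2/r\sim\chi_r^2/r.
\]
Now $W_j$ depends only on the direction of $\g_j\sim N(\bm0,\I_r)$, so it is independent of $A_j$. From $U_j^2=W_jA_j$ we get
\begin{equation}\label{eq:mom}
\E(U_j^2\mid W_j)=W_j,\qquad
\E(W_j-U_j^2)^6=\E W_j^6\;\E(A_j-1)^6=O(r^{-3}),
\end{equation}
where $\E W_j^6\le\E U_j^{12}$ by the first identity and Jensen's inequality. Since $m=o(r^3)$, a union bound yields
\begin{equation}\label{eq:max}
\Delta:=\max_{j\le m}|W_j-U_j^2|=o_p(1).
\end{equation}

\subsection{Proof of Theorem \ref{th1}}

Let $a=(\log m)^{-1/2}$. For large $m$, the matrix $\mathbf R=(\bms-a\I_m)/(1-a)$ has unit diagonal and eigenvalues in $[0,2\tau]$. On an enlarged probability space we may therefore write
\[
\U=\sqrt{1-a}\,\V+\sqrt a\,\bm\xi,\qquad
\V\sim N(\bm0,\mathbf R)\ \text{ and }\ \bm\xi\sim N(\bm0,\I_m)\ \text{ independent}.
\]
Fix $k\ge1$ and $x_1\ge\cdots\ge x_k$, and put $x_0=\infty$, $\lambda(x_0)=0$. Let $I_l=(b_m+x_l,\,b_m+x_{l-1}]$, $N_l=\#\{j:U_j^2\in I_l\}$ and $\bm N=(N_1,\ldots,N_k)^\top$. We claim that, for every $\bm\theta\in\mR^k$,
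\begin{equation}\label{eq:cond}
\E\big(e^{\ii\bm\theta^\top\bm N}\mid\V\big)\xrightarrow{p}e^{\psi(\bm\theta)},\qquad
\psi(\bm\theta)=\sum_{l=1}^k\{\lambda(x_l)-\lambda(x_{l-1})\}(e^{\ii\theta_l}-1).
\end{equation}
Given $\V$, the $U_j$ are independent, so the left side equals $\prod_j(1+z_j)$, where
\[
z_j=\sum_{l=1}^k(e^{\ii\theta_l}-1)\,\Pr(U_j^2\in I_l\mid V_j).
\]
Mills' ratio gives
\begin{equation}\label{eq:mills}
m\,\Pr(\chi_1^2>b_m+x)\to\lambda(x)\qquad\text{for every }x\in\mR,
\end{equation}
and hence $\E\sum_jz_j\to\psi(\bm\theta)$.

Put $t=b_m+x_k$, so that $|z_1|\le2\Pr(U_1^2>t\mid V_1)$. Let $\bar U_1$ be obtained from $U_1$ by resampling $\xi_1$. If $U_1^2$ and $\bar U_1^2$ both exceed $t$, then one of $(U_1\pm\bar U_1)^2$ exceeds $4t$. Both $U_1\pm\bar U_1$ are centered normal with variance at most $4-2a$. Therefore
\[
m\,\E|z_1|^2\le4m\,\Pr(U_1^2>t,\ \bar U_1^2>t)\le8m\,\Pr(\chi_1^2>t+at/2)\to0,
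\]
by \eqref{eq:mills} and $at\to\infty$. It follows that $\sum_j|z_j|^2=o_p(1)$. It also follows that $\sum_jz_j=\psi(\bm\theta)+o_p(1)$, by Lemma~\ref{lem} for the single row $\V$, applied to the real and imaginary parts. Since $\log(1+z)=z+O(|z|^2)$ for $|z|\le1/2$, this proves \eqref{eq:cond}.

Taking expectations in \eqref{eq:cond}, we see that $\bm N$ converges in law to a vector of independent Poisson variables with means $\lambda(x_l)-\lambda(x_{l-1})$. Let $N_l^W=\#\{j:W_j\in I_l\}$. For $\eta>0$,
\[
\Pr(\bm N^W\ne\bm N)\le\Pr(\Delta>\eta)+\sum_{l=1}^km\,\Pr(|\chi_1^2-b_m-x_l|\le\eta).
\]
Using \eqref{eq:max} and \eqref{eq:mills}, and then letting $\eta\downarrow0$, we obtain $\Pr(\bm N^W\ne\bm N)\to0$. Finally, the events in (i) and (ii) are, respectively,
\begin{equation}\label{eq:events}
\{N_1^W\le s-1\}\ \text{ with }x_1=x,\qquad
\{N_1^W+\cdots+N_j^W\le j-1,\ 1\le j\le k\}.
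\end{equation}
Their probabilities under the Poisson limit are $F_s(x)$ and $G_k(x_1,\ldots,x_k)$. \hfill$\Box$

\subsection{Proof of Theorem \ref{th2}}

By Lemma~\ref{lem}, $\sigma_{\gamma\gamma}$ is within a factor $\tau$ of the positive constant $\var\{f_\gamma(U_1)\}$. Steps~1 and~2 prove the theorem under $H_0$. Step~3 extends it to local alternatives and is not needed for Theorem~\ref{th3}.

\medskip\noindent\emph{Step 1: reduction to a sum.}
Write $k=\lceil\gamma m\rceil$, $v=v_\gamma$ and $J=\{j:U_j^2>v\}$. We have the deterministic inequalities
\[
L_k-kv\le\sum_j(W_j-v)_+,\qquad
L_k-kW_{(k)}=\sum_j(W_j-W_{(k)})_+\ge\sum_{j\in J}(W_j-W_{(k)}).
\]
Subtracting $\sum_jf_\gamma(U_j)=\sum_{j\in J}(U_j^2-v)$ and rearranging gives
\begin{equation}\label{eq:sandwich}
\sum_jD_j^-+(k-|J|)(W_{(k)}-v)\ \le\ L_k-kv-\sum_jf_\gamma(U_j)\ \le\ \sum_jD_j^+,
\end{equation}
where
\[
D_j^-=(W_j-U_j^2)\mathbf 1(U_j^2>v),\qquad D_j^+=(W_j-v)_+-(U_j^2-v)_+ .
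\]
Both $D_j^\pm$ are functions of $\g_j$ with $|D_j^\pm|\le|W_j-U_j^2|$. By Lemma~\ref{lem} and \eqref{eq:mom}, $\var(\sum_jD_j^\pm)=O(m/r)=o(m)$.

Each mean needs a bound on one side only. Jensen's inequality and \eqref{eq:mom} give $\E D_j^+\le0$. Since $1/A_j-1\ge1-A_j$ and $\E(1-A_j\mid U_j)=(1-U_j^2)/r$,
\[
\E D_j^-\ge r^{-1}\E\{U_j^2(1-U_j^2)\mathbf 1(U_j^2>v)\}\ge-3/r .
\]
The total $3m/r$ is $o(\sqrt m)$ because $p=o(n^2)$.

For each fixed $t$, Lemma~\ref{lem} also gives $\#\{j:U_j^2>t\}=m\Pr(\chi_1^2>t)+O_p(\sqrt m)$. Taking $t=v$ shows that $k-|J|=O_p(\sqrt m)$. Taking $t=v\pm\eta$ for small $\eta>0$ and using \eqref{eq:max} shows that $W_{(k)}-v=o_p(1)$. Thus the middle term of \eqref{eq:sandwich} is bounded above and below by $o_p(\sqrt m)$ terms. As $|k-\gamma m|\le1$,
\begin{equation}\label{eq:lin}
T_\gamma=S(f_\gamma)/\sqrt{\sigma_{\gamma\gamma}}+o_p(1).
\end{equation}

\medskip\noindent\emph{Step 2: normality of the sum.}
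We show that, for every fixed $h$ with $\E h(U_1)^2<\infty$,
\begin{equation}\label{eq:clt}
\E e^{\ii S(h)}-e^{-\var\{S(h)\}/2}\to0.
\end{equation}
By Lemma~\ref{lem}, both terms are $\sqrt\tau$-Lipschitz functions of $h\in L^2(N(0,1))$, for every $m$. We may therefore assume that $h$ is smooth with compact support.

Let $\U'$ be an independent copy of $\U$ and put $\U^t=t\U+\sqrt{1-t^2}\,\U'$. For smooth bounded functions $\phi_1,\phi_2$ with bounded derivatives, the Gaussian covariance identity \citep{hps1998} reads
\begin{equation}\label{eq:cov}
\E\{\phi_1(\U)\phi_2(\U)\}-\E\phi_1(\U)\,\E\phi_2(\U)=\int_0^1\E\{\nabla\phi_1(\U)^\top\bms\,\nabla\phi_2(\U^t)\}\,dt.
\end{equation}
To verify it, differentiate $\E\{\phi_1(\U)\phi_2(\U^t)\}$ in $t$ and integrate by parts, noting that $d\U^t/dt$ is independent of $\U^t$ and has cross-covariance $\bms$ with $\U$.

Write $S=S(h)$ and $\nu=\var(S)$. With scalar functions acting coordinatewise, define
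\[
\bar h(u)=\int_0^1\E h'\big(tu+\sqrt{1-t^2}\,U_1'\big)\,dt,\qquad K=m^{-1}h'(\U)^\top\bms\,\bar h(\U).
\]
The gradient of $K$ has coordinates $m^{-1}[h''(U_j)\{\bms\bar h(\U)\}_j+\bar h'(U_j)\{\bms h'(\U)\}_j]$, so its norm is at most $2\tau\|h'\|_\infty\|h''\|_\infty/\sqrt m$. Applying \eqref{eq:cov} to the pairs $(K,K)$, $(S,S)$ and $(e^{\ii wS},S)$ gives
\[
\var(K)=O(1/m),\qquad \E K=\nu,\qquad \E(Se^{\ii wS})=\ii w\,\E(Ke^{\ii wS}).
\]
Hence $\varphi(w)=\E e^{\ii wS}$ satisfies $|\varphi'(w)+\nu w\varphi(w)|\le\E|K-\nu|=O(m^{-1/2})$ on $[0,1]$, and
\[
\varphi(1)-e^{-\nu/2}=\int_0^1e^{\nu(w^2-1)/2}\{\varphi'(w)+\nu w\varphi(w)\}\,dw\to0.
\]
This proves \eqref{eq:clt}. Now take for $h$ the linear combinations of $f_{\gamma_1},\ldots,f_{\gamma_s}$. Every subsequence has a further one on which the bounded covariances $\sigma_{\gamma_t\gamma_l}$ converge. Along it, \eqref{eq:lin}, \eqref{eq:clt} and L\'evy's continuity theorem give the stated limit. This proves the theorem under $H_0$.

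\medskip\noindent\emph{Step 3: local alternatives.}
Let $\bm\beta_b\ne\bm0$ and $\kappa^2=\bm\beta_b^\top\bms\bm\beta_b\le\tau\|\bm\beta^*\|^2=o(1/n)$. Put $\bm\zeta=\X^*\bm\beta_b/\kappa\sim N(\bm0,\I_n)$ and $\bm c=\bm\beta^*/\kappa$, so that $\|\bm c\|^2\le\tau$. Gaussian regression gives $\X^*=\bm\zeta\bm c^\top+\X^\perp$, where $\X^\perp$ has i.i.d.\ centered Gaussian rows and is independent of $(\bm\zeta,\X_a,\eps)$. We use twice the inequality
\begin{equation}\label{eq:unit}
\big\|\bm x/\|\bm x\|-\bm y/\|\bm y\|\big\|\le2\|\bm x-\bm y\|/\|\bm y\|.
\end{equation}
Let $\e_0=\P\eps/\|\P\eps\|$. Since $\P\Y=\P(\eps+\kappa\bm\zeta)$, \eqref{eq:noise} and \eqref{eq:unit} give $\|\e-\e_0\|=O_p(\kappa)$. Let $\O$ be a plane rotation, within the range of $\P$, that takes $\e$ to $\e_0$. It is chosen as a function of $(\bm\zeta,\X_a,\eps)$, commutes with $\P$, and satisfies $\|\O-\I_n\|=\|\e-\e_0\|$.

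Let $\bu_j^0$ be the columns of $\X^0=\bm\zeta\bm c^\top+\O\X^\perp$. By the rotation invariance of $\X^\perp$, the triple $(\X^0,\X_a,\eps)$ has the same law as $(\X^*,\X_a,\eps)$. So the scores $Z_j^0=\sqrt r\,\e_0^\top\P\bu_j^0/\|\P\bu_j^0\|$ have the null joint law. By \eqref{eq:score}, $Z_j$ is given by the same expression with $\bu_j^0$ replaced by $\O\bu_j=\bu_j^0+c_j(\O-\I_n)\bm\zeta$. Hence \eqref{eq:unit} yields
\[
\|\bm Z-\bm Z^0\|^2\le4\|\e-\e_0\|^2\,\|\bm\zeta\|^2\sum_j\frac{rc_j^2}{\|\P\bu_j^0\|^2}=O_p(n\kappa^2)=o_p(1),
\]
because the sum has mean at most $\tau r/(r-2)$.

Let $L_k^0$ be the $L$-statistic of $\bm Z^0$. The quantity $\sqrt{L_k}=\max_{|M|=k}(\sum_{j\in M}Z_j^2)^{1/2}$ is a $1$-Lipschitz function of $\bm Z$, and $L_k^0\le\|\bm Z^0\|^2=O_p(m)$. Thus $L_k-L_k^0=o_p(\sqrt m)$. The extra centering in the theorem is at most $n\|\bm\beta^*\|^2=o(1)$, so the null limit carries over. \hfill$\Box$

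\medskip\noindent\emph{Remark.}
Step~1 takes the place of displays (18)--(21) of \citet{zhao2026} and avoids two inaccuracies in them. The moment $\E|A_j^{-1}-1|$ has order $r^{-1/2}$ rather than $r^{-1}$. Also, replacing the top-$k$ sum by the sum of the terms above the population quantile omits a term of order $\sqrt m$, namely $v(k-|J|)$ in the Gaussian case.

\subsection{Proof of Theorem \ref{th3}}

Let $a$, $\V$, $\bm\xi$ and $\bm N$ be as in the proof of Theorem~\ref{th1}. Lemma~\ref{lem}, applied to the two rows $\V$ and $\bm\xi$, gives
\[
\E\Big[\frac1{\sqrt m}\sum_j\{f_\gamma(U_j)-f_\gamma(V_j)\}\Big]^2\le2\tau\,\E(U_1^2-V_1^2)^2=8\tau a\to0.
\]
By \eqref{eq:lin}, $T_\gamma=\tilde T+o_p(1)$, where $\tilde T=(m\sigma_{\gamma\gamma})^{-1/2}\sum_j\{f_\gamma(V_j)-\E f_\gamma(V_j)\}$ is a function of $\V$. The null case of Theorem~\ref{th2} shows that $\tilde T\xrightarrow{d}N(0,1)$. Since $\Pr(\bm N^W\ne\bm N)\to0$, \eqref{eq:cond} and bounded convergence give
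\[
\E e^{\ii wT_\gamma+\ii\bm\theta^\top\bm N^W}
=\E\Big\{e^{\ii w\tilde T}\,\E\big(e^{\ii\bm\theta^\top\bm N}\mid\V\big)\Big\}+o(1)\to e^{-w^2/2}\,e^{\psi(\bm\theta)}.
\]
So $(T_\gamma,\bm N^W)$ converges in law to a standard normal variable and an independent Poisson vector. As $\bm N^W$ is integer-valued and $\Phi$ is continuous, (i) and (ii) follow from \eqref{eq:events}. \hfill$\Box$

\begin{thebibliography}{99}

\bibitem[Bai and D\"uker(2025)]{bai2025}
Bai, S. and M.-C. D\"uker (2025). On extremes for Gaussian subordination. arXiv:2510.10578.

\bibitem[Benjamini et~al.(1999)]{bks1999}
Benjamini, I., G. Kalai, and O. Schramm (1999). Noise sensitivity of Boolean functions and applications to percolation. \emph{Publications Math\'ematiques de l'IH\'ES} 90, 5--43.

\bibitem[Breuer and Major(1983)]{breuer1983}
Breuer, P. and P. Major (1983). Central limit theorems for non-linear functionals of Gaussian fields. \emph{Journal of Multivariate Analysis} 13, 425--441.

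\bibitem[Chatterjee(2009)]{chatterjee2009}
Chatterjee, S. (2009). Fluctuations of eigenvalues and second order Poincar\'e inequalities. \emph{Probability Theory and Related Fields} 143, 1--40.

\bibitem[Chatterjee(2014)]{chatterjee2014}
Chatterjee, S. (2014). \emph{Superconcentration and Related Topics}. Springer.

\bibitem[Chernozhukov et~al.(2023)]{cck2023}
Chernozhukov, V., D. Chetverikov, and Y. Koike (2023). Nearly optimal central limit theorem and bootstrap approximations in high dimensions. \emph{The Annals of Applied Probability} 33, 2374--2425.

\bibitem[Feng et~al.(2024)]{feng2024}
Feng, L., T. Jiang, X. Li, and B. Liu (2024). Asymptotic independence of the sum and maximum of dependent random variables with applications to high-dimensional tests. \emph{Statistica Sinica} 34, 1745--1763.

\bibitem[Guo and Zhang(2022)]{guo2022}
Guo, Z. and C.-H. Zhang (2022). Extreme eigenvalues of nonlinear correlation matrices with applications to additive models. \emph{Stochastic Processes and their Applications} 150, 1037--1058.

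\bibitem[Houdr\'e et~al.(1998)]{hps1998}
Houdr\'e, C., V. P\'erez-Abreu, and D. Surgailis (1998). Interpolation, correlation identities, and inequalities for infinitely divisible variables. \emph{Journal of Fourier Analysis and Applications} 4, 651--668.

\bibitem[Hsing(1995)]{hsing1995}
Hsing, T. (1995). A note on the asymptotic independence of the sum and maximum of strongly mixing stationary random variables. \emph{The Annals of Probability} 23, 938--947.

\bibitem[Ma et~al.(2024)]{ma2024}
Ma, H., L. Feng, and Z. Wang (2024). Adaptive L-statistics for high dimensional test problem. arXiv:2410.14308.

\bibitem[Nourdin et~al.(2009)]{npr2009}
Nourdin, I., G. Peccati, and G. Reinert (2009). Second order Poincar\'e inequalities and CLTs on Wiener space. \emph{Journal of Functional Analysis} 257, 593--609.

\bibitem[Rockafellar and Uryasev(2000)]{ru2000}
Rockafellar, R.~T. and S. Uryasev (2000). Optimization of conditional value-at-risk. \emph{Journal of Risk} 2(3), 21--41.

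\bibitem[Shi(2026)]{shi2026}
Shi, H. (2026). A note on the finite-exceedance dependence principle for sum--maximum asymptotic independence. arXiv:2611.03351.

\bibitem[Sly and Heyde(2008)]{sly2008}
Sly, A. and C. Heyde (2008). Nonstandard limit theorem for infinite variance functionals. \emph{The Annals of Probability} 36, 796--805.

\bibitem[Song and Feng(2026)]{song2026}
Song, F. and L. Feng (2026). High dimensional bootstrap and asymptotic expansion for the $k$-th largest coordinate. arXiv:2604.04785.

\bibitem[Yan et~al.(2026)]{yan2026}
Yan, G., D. Zhuang, and L. Feng (2026). Analytically calibrated upper L-statistics for high-dimensional mean change-point testing. arXiv:2611.04364.

\bibitem[Zhao et~al.(2026)]{zhao2026}
Zhao, P., F. Song, and H. Ma (2026). Adaptive test procedure for high dimensional regression coefficient. arXiv:2602.07911.

\end{thebibliography}
\end{document}
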